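# A Short Proof of the Facet Theorem for Edge-Projection

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the theorem of Rebennack, Oswald, Theis, Seitz, Reinelt and Pardalos (2011) on facets of the stable set polytope obtained by edge-projection. Let $uv$ be a strongly projectable edge, and take a rank facet of the projected graph. Suppose its support contains a critical false edge and a tight stable set with no neighbor of $u$ or $v$. The theorem says that the anti-projected inequality is facet-defining for the original graph without the common neighbors of $u$ and $v$. We prove this by deleting two coordinates: the image of the face is full-dimensional, and two points of the face have the same image. No coefficients are computed. The argument also gives a weighted version under analogous assumptions.

**Keywords** maximum stable set problem · stable set polytope · edge-projection · rank inequality · facet

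## 1 Introduction

This paper simplifies the proof of a facet theorem for the stable set problem. Let $G=(V,E)$ be a finite simple graph. A set of nodes is *stable* if it contains no edge, and $\alpha(G)$ is the largest size of such a set. The polytope $P_{STAB}(G)$ is the convex hull of the incidence vectors $\chi^S$ of the stable sets $S$. It contains the origin and the unit vectors, so it is full-dimensional. With $x(W):=\sum_{i\in W}x_i$, the *rank inequality* of $W\subseteq V$ is $x(W)\le\alpha(G[W])$.

Edge-projection was introduced by Mannino and Sassano (1996) as a special case of the clique projection of Lovász and Plummer (1986). Rossi and Smriglio (2001) used it to separate rank inequalities: a violated inequality is found in a smaller graph and then *anti-projected* to the original one. Rebennack et al. (2011, Proposition 1) gave a sufficient condition for this step to produce a facet. Their proof takes an arbitrary equation satisfied by the face and determines its coefficients in three steps, the last of which is an exchange argument at a critical edge.

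Related constructions are the edge subdivision of Wolsey (1976) and the lifting procedure of Xavier and Campêlo (2011), which was developed further by Corrêa et al. (2018). The lifting lemma behind the latter procedure starts from a facet of a face $x(Q)=1$, where $Q$ is a clique, and adds one affinely independent point. To apply it here, one would first have to establish that starting facet.

Our proof replaces the three coefficient calculations by one coordinate projection. It is self-contained and uses no lifting lemma and no forbidden-subgraph description of projectable edges. The stable sets it uses already occur in the proof of Rebennack et al. (2011), and comparing a polyhedron's dimension with that of its projection is a standard technique; see Balas and Oosten (1998). The contribution is the observation that this comparison alone proves the theorem.

Section 2.1 proves the theorem and examines its assumptions. Section 2.2 treats general inequalities, including a short proof of Proposition 2 of Rebennack et al. (2011). Section 3 concludes.

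## 2 Edge-Projection

Throughout, $e=uv$ is an edge of $G$. We write $\Gamma(u)$ for the set of neighbors of $u$, and $\Gamma_{uv}:=\Gamma(u)\cap\Gamma(v)$.

### 2.1 Rank Inequalities

We first recall the construction.

**Definition 1** Let $V|e:=V\setminus(\Gamma_{uv}\cup\{u,v\})$. The *projection* $G|e$ arises from $G[V|e]$ by joining every remaining neighbor of $u$ to every remaining neighbor of $v$. Edges of $G|e$ that are not edges of $G$ are called *false*.

The edge $e$ is *projectable* in a graph if some maximum stable set of that graph contains $u$ or $v$. It is *strongly projectable* in $G$ if it is projectable in each induced subgraph that contains $u$ and $v$. An edge of a graph is *critical* if deleting it increases the stability number.

**Lemma 1** *A set $S\subseteq V|e$ is stable in $G|e$ if and only if $S\cup\{u\}$ or $S\cup\{v\}$ is stable in $G$.*

*Proof* Both conditions say that $S$ is stable in $G$ and misses at least one of $\Gamma(u)$ and $\Gamma(v)$. ∎

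Anti-projection does not always preserve facets. Let $G$ consist of a triangle $w_1w_2u$ and the two edges $uv$ and $vw_3$. Then $G|e$ is a triangle on $W=\{w_1,w_2,w_3\}$, and $x(W)\le1$ defines a facet of its polytope. However, $x(W)+x_u+x_v\le2$ is the sum of the clique inequalities of $\{w_1,w_2,u\}$ and $\{v,w_3\}$. Condition (c) below excludes this example.

**Theorem 1** (Rebennack et al. 2011) *Let $W\subseteq V|e$, and let $x(W)\le l$ be facet-defining for $P_{STAB}(G|e)$. Assume that*

*(a) $e$ is projectable in $G[W\cup\{u,v\}]$;*

*(b) $W$ contains a stable set $T$ of $G$ with $l+1$ nodes;*

*(c) $W$ contains a stable set $\tilde S$ of $G$ with $l$ nodes, none of them adjacent to $u$ or $v$.*

*Then*
$$x(W)+x_u+x_v\le l+1 \tag{1}$$
*is facet-defining for $P_{STAB}(G-\Gamma_{uv})$. In particular, this holds if $e$ is strongly projectable, $(G|e)[W]$ has a critical false edge, and (c) is satisfied.*

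*Proof* By (a), some maximum stable set of $G[W\cup\{u,v\}]$ contains $u$ or $v$. By Lemma 1 it has at most $l$ further nodes, so (1) is valid. Let $F$ be the face defined by (1), and let $n$ be the number of nodes of $G|e$. Let $\pi:\mathbb R^{n+2}\to\mathbb R^n$ delete the coordinates $x_u$ and $x_v$.

By Lemma 1, each vertex of the facet $x(W)=l$ of $P_{STAB}(G|e)$ extends, by adding $u$ or $v$, to a point of $F$. Hence $\pi(F)$ contains this facet. It also contains $\pi(\chi^T)$, which lies off the hyperplane $x(W)=l$. Thus $\dim\pi(F)=n$. But $\pi$ is not injective on $F$, since it identifies $\chi^{\tilde S\cup\{u\}}$ and $\chi^{\tilde S\cup\{v\}}$. Therefore $\dim F\ge n+1$, and $F$, which lies in a hyperplane of $\mathbb R^{n+2}$, is a facet.

For the last assertion, strong projectability gives (a) by definition. Deleting a critical false edge from $(G|e)[W]$ creates a stable set with $l+1$ nodes. No edge of $G$ was deleted, so this gives (b). ∎

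The displayed statement of Proposition 1 is missing from the copy of Rebennack et al. (2011) available to us. We have taken its hypotheses and conclusion from its proof and the surrounding text; they form the last sentence of Theorem 1. Nothing is lost by using (a) and (b), because both are necessary:

- If (1) is valid, extend a stable set of $(G|e)[W]$ with $l$ nodes by $u$ or $v$. The result is a maximum stable set of $G[W\cup\{u,v\}]$, so (a) holds.
- If (b) fails, then (1) is the sum of the valid inequalities $x(W)\le l$ and $x_u+x_v\le1$, so it does not define a facet.

Condition (c) is what the first step of the original proof uses. A remark after that proof suggests taking $\tilde S=\emptyset$ when $W$ is a maximal clique with at least three nodes and a false edge. The example above shows that this is not enough: $\tilde S$ must have $l$ nodes.

In practice, an edge is made strongly projectable by deleting edges until the other neighbors of one endnode form a clique (Rossi and Smriglio 2001). For such a graph, (c) is necessary too.

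**Corollary 1** *Let $x(W)\le l$ be facet-defining for $P_{STAB}(G|e)$, and suppose that $B:=\Gamma(v)\cap W$ is a clique of $G$, possibly empty. Then (1) is facet-defining for $P_{STAB}(G-\Gamma_{uv})$ if and only if (b) and (c) hold.*

*Proof* A maximum stable set of $G[W\cup\{u,v\}]$ that avoids $u$ and $v$ has exactly one node in $B$, and this node can be exchanged for $v$. So (a) holds, and it remains only to show that (c) is necessary.

Let $S$ be a stable set of $G-\Gamma_{uv}$ that is tight for (1) and misses $B\cup\{v\}$. By Lemma 1, $S\cap W$ is stable in $G|e$. Tightness then forces $u\in S$ and $|S\cap W|=l$, so $S\cap W$ satisfies (c). Hence, if (c) fails, the face defined by (1) lies in the hyperplane $x(B)+x_v=1$. This equation does not involve $x_u$, so it is independent of the equation given by (1), and the face is not a facet. ∎

### 2.2 General Inequalities

The dimension argument does not depend on the coefficients being $0$ or $1$. For $a\in\mathbb R^{V|e}$, we write $a^\top x:=\sum_{i\in V|e}a_ix_i$.

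**Proposition 1** *Let $e=uv$ be any edge, and let $a^\top x\le b$ be facet-defining for $P_{STAB}(G|e)$. Put*
$$\lambda:=\max\{a^\top\chi^T \mid T\subseteq V|e \text{ is stable in } G\}-b .$$
*Assume that $\lambda>0$, and that some stable set $\tilde S\subseteq V|e$ of $G$ with $a^\top\chi^{\tilde S}=b$ contains no neighbor of $u$ or $v$. Then*
$$a^\top x+\lambda(x_u+x_v)\le b+\lambda \tag{2}$$
*is facet-defining for $P_{STAB}(G-\Gamma_{uv})$.*

*Proof* Stable sets containing $u$ or $v$ satisfy (2) by Lemma 1, and the others satisfy it by the definition of $\lambda$. Let $F$ be the face defined by (2), let $T$ attain the maximum, and let $n$ and $\pi$ be as before. The image $\pi(F)$ contains the facet $a^\top x=b$. It also contains $\pi(\chi^T)$, which is off that hyperplane because $\lambda>0$. The points $\chi^{\tilde S\cup\{u\}}$ and $\chi^{\tilde S\cup\{v\}}$ of $F$ have the same image. Hence $\dim F>\dim\pi(F)=n$. ∎

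When $u$ and $v$ are the inner nodes of an induced path with three edges, (2) is the subdivision inequality of Wolsey (1976).

We now bring back the nodes of $\Gamma_{uv}$. Put $K:=\Gamma_{uv}\cup\{u,v\}$. The next result was originally derived from the characterization of strongly projectable edges by three forbidden subgraphs. The definition suffices.

**Proposition 2** (Rebennack et al. 2011) *Let $e$ be strongly projectable, and let $a^\top x\le b$ with $a\ge0$ be valid for $P_{STAB}(G|e)$. Let $\mu\ge0$ satisfy $\mu\ge\max\{a_i,a_j\}$ for every false edge $ij$ with $a_i,a_j>0$. Then*
$$a^\top x+\mu\,x(K)\le b+\mu \tag{3}$$
*is valid for $P_{STAB}(G)$.*

*Proof* Let $S$ be stable in $G$. We may assume that $a_i>0$ for all $i\in S\cap V|e$. The graph $G[S\cup\{u,v\}]$ has a maximum stable set containing $u$ or $v$, say $u$. This set has at least $|S|$ nodes, and all of them except $u$ lie in $S\setminus N$, where $N:=\Gamma(u)\cup\{u\}$. Hence $|S\cap N|\le1$.

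If $S$ is a stable set of $G|e$, then (3) holds. Otherwise $S$ contains a node of $K\subseteq N$, or both ends of a false edge, one of which is in $N$. In either case the unique node $w$ of $S\cap N$ has coefficient at most $\mu$ in (3). By Lemma 1, $S\setminus\{w\}$ is stable in $G|e$, so it contributes at most $b$. ∎

Deleting all coordinates of $K$ at once now gives facets for the whole graph.

**Corollary 2** *In the situation of Theorem 1, assume also that $e$ is strongly projectable and that no node of $\Gamma_{uv}$ has a neighbor in $\tilde S$. Then $x(W)+x(K)\le l+1$ is facet-defining for $P_{STAB}(G)$.*

*Proof* Validity follows from Proposition 2 with $\mu=1$. Delete the coordinates of $K$. As in Theorem 1, the image of the face has dimension $|V|-|K|$. The $|K|$ points $\chi^{\tilde S\cup\{w\}}$, $w\in K$, lie on the face, are affinely independent, and have the same image. By the rank–nullity theorem, the face has dimension at least $(|V|-|K|)+(|K|-1)=|V|-1$. ∎

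## 3 Conclusions

The facet theorem for edge-projection follows from a single coordinate projection, in which each assumption has one role:

- Projectability makes the anti-projected inequality valid.
- The given facet and the critical false edge make the image of the face full-dimensional.
- The stable set avoiding both neighborhoods makes the projection lose a dimension.

The same argument gives the weighted facets of Proposition 1 and, under the additional assumptions of Corollary 2, facets for the whole graph.
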